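# The Tradeoff between Samples, Stored States and Stochastic Branching in Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A lookahead tree of depth $d$ with $A$ actions and $B$ random outcomes per action has $(AB)^d$ leaves. State abstraction is used to reduce $B$, and adaptive abstraction methods pay for the reduction by storing many simulator states. We determine how much $B$ costs in the worst case when a planner can store only $m\ge1$ states. The task is to choose a near-optimal first action in an undiscounted problem of depth $d$, with $A$ fixed and $d$ large. The simulator draws its own randomness and reveals the identity of each state, but it can be restarted only from the root or from a stored state.

There is a threshold at $m^*=d/\log_A d$. Fix any $\delta\in(0,1)$. If $m\le(1-\delta)m^*$, the minimax number of simulator calls is $A^d(1+B/m!)$, up to factors of $A^{\delta d}$ and $\ln B$. If $m\ge(1+\delta)m^*$, it is $A^d$ up to a factor of $A^{\delta d}$, however large $B$ is. In particular, a single planner attains the sample exponent of deterministic search while storing essentially the fewest states that allow any guarantee independent of $B$. The planner uses nested rollouts to implement a damped form of policy iteration. The lower bounds hold for all adaptive planners, with no limit on their computation or other memory.

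## 1. Introduction

Sample-based tree search chooses an action in a Markov decision process (MDP) by simulating possible futures of the current state. Its cost need not depend on the number of states, but it grows quickly with the search depth $d$. The full tree has $(AB)^d$ leaves, where $B$ is the *stochastic branching factor*. Sparse sampling (Kearns, Mansour, & Ng, 2002) replaces $B$ with a sampling width that is polynomial in $d$.

Hostetler, Fern, and Dietterich (2017) reduce $B$ by merging random outcomes into abstract states. Their study also brings out a second resource. A planner that wants to sample again from an earlier state must have kept that state. Their refinement algorithm, PARSS, may have to keep all the states it has generated, and they identify this as its main drawback. They suggest discarding nodes and regenerating them when needed. They also distinguish *weak* simulators, which run only from the root, from *strong* simulators, which run from any state. The number of stored states interpolates between these two kinds of access.

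These observations lead to one question: how many samples does stochastic branching cost a planner that can store $m$ states? The answer bounds what reducing $B$ can gain in the worst case, and it gives the price of discarding states.

We answer the question on the exponential scale, for fixed $A$ and for all $m\ge1$ outside a window around $m^*=d/\log_A d$. Below the threshold, $B$ enters essentially linearly, with coefficient $A^d/m!$. Above the threshold it does not enter at all.

The main difficulty is to be economical with samples and states at once. A planner with only $m^*$ states must gain about $\log_A d$ steps of lookahead from each one, whereas depth-first search gains one step. To stay near $A^d$ samples, it may also multiply its cost by only about $d$ for each stored state. Our policy update has to resolve value differences of relative size about $1/d$, for which plain averaging would need $d^2$ samples. We obtain the lookahead from a logarithmically damped policy update. We obtain the sample bound by estimating small nonnegative value increments and removing the bias that their noise creates.

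Section 2 defines the model, and Section 3 states the main theorem. Section 4 presents the algorithm and its analysis. Section 5 proves the lower bounds. Section 6 reviews related work, and Section 7 concludes. The longer proofs are in Appendix A.

## 2. Background

### 2.1 Markov Decision Processes

We consider finite MDPs with action set $\mathcal A$ of size $A\ge2$, transition probabilities $P(s'|s,a)$, rewards $R(s)\in[0,1]$ and root state $s_0$. The return of a trajectory is $R(s_1)+\dots+R(s_d)$. We regard the depth as part of the state and call states of depth $d$ *terminal*. The MDP has *branching factor at most $B$* if every distribution $P(\cdot|s,a)$ is supported on at most $B$ states.

The *simple regret* of a root action $a$ is the optimal expected return minus the best expected return among policies that begin with $a$. For a function $f$ on states, we write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$.

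### 2.2 Simulators and Stored States

**Definition 1.** An *$m$-slot planner* controls a *current state* and $m$ *slots*, all initially holding $s_0$. It has four operations.

- Step$(a)$ replaces the current state $s$ with a fresh draw from $P(\cdot|s,a)$ and reveals the new state's identity and reward.
- Save$(i)$ copies the current state into slot $i$.
- Load$(i)$ copies slot $i$ into the current state.
- Reset makes $s_0$ the current state.

The planner may randomize, compute with real numbers and remember everything it has observed. It ends by returning a root action. Its *samples* are its Step operations.

Thus a planner can recognize a state that it has seen before, but it cannot restart the simulator from a description of that state. This is the situation when states are large snapshots and identities are short fingerprints. The planner does not control the simulator's random seed. The case $m=0$, which we do not treat, is a weak simulator. Depth-first sparse sampling uses $d-1$ slots.

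**Definition 2.** $N_\varepsilon(d,B,m)$ is the least $T$ for which some $m$-slot planner uses at most $T$ samples and has expected simple regret at most $\varepsilon$ in every depth-$d$ MDP with $A$ actions and branching factor at most $B$.

## 3. The Cost of Stochastic Branching

**Theorem 1.** *Fix $A\ge2$ and $\delta\in(0,1)$, and let $m^*=d/\log_A d$. The following hold for all sufficiently large $d$, all integers $B\ge2$ and $m\ge1$, and all $\varepsilon\in[1/d,1/4]$.*

*(a) If $m\ge(1+\delta)m^*$, then*
$$\tfrac14A^d\le N_\varepsilon(d,B,m)\le A^{(1+\delta)d}.$$

*(b) If $m\le(1-\delta)m^*$, then*
$$A^{(1-\delta)d}\Big(1+\frac{B}{m!\,\ln B}\Big)\le N_\varepsilon(d,B,m)\le A^{(1+\delta)d}\Big(1+\frac{B}{m!}\Big).$$

*Proof.* The upper bounds are Propositions 5 and 6, with their parameter $\theta$ chosen small in terms of $\delta$. The lower bound in (a) is Proposition 9(a). That bound also implies the lower bound in (b) when $B<d^3$. When $B\ge d^3$, average the two bounds of Proposition 9. □

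The threshold is the point at which $m!$ reaches $A^d$ on the exponential scale. Stirling's formula gives the following form of the tradeoff.

**Corollary 1.** *Fix $A$ and $\varepsilon\in(0,1/4]$. Suppose that $m\ge1$, $m/m^*\to c$ and $(\log_AB)/d\to b<\infty$ as $d\to\infty$. Then*
$$\frac{\log_AN_\varepsilon(d,B,m)}{d}\longrightarrow\begin{cases}\max\{1,\;1+b-c\}&\text{if }c<1,\\ 1&\text{if }c>1.\end{cases}$$

When $b>1$, the exponent falls linearly from $1+b$ to $b$ and then jumps to $1$.

The theorem also limits what abstraction can achieve. The abstractions of Hostetler et al. (2017) merge only histories with the same action sequence. They therefore merge nothing in a deterministic tree, where $A^d/4$ samples are already necessary. If $B\le m!$ or $m\ge(1+\delta)m^*$, search without abstraction attains this exponent. In those regimes, even a perfect abstraction of this kind, supplied for free, cannot improve the worst-case exponent. It may still help greatly on particular problems.

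## 4. Tree Search with Few Stored States

We first describe a policy iteration scheme that converges in about $m^*$ rounds. We then implement each round with one slot and a factor of about $d$ in samples.

### 4.1 Framework and Notation

Fix $\theta\in(0,1/10)$ and let $\lambda=\ln d$. Define
$$H=\frac{\theta d}{\lambda},\qquad \gamma=1-\frac1H,\qquad \kappa=\frac{(1-\theta)\lambda}{(\theta+\ln A)H},\qquad \nu=\frac{\kappa}{1-\kappa},$$
$$\tau_j=\frac{(1-\kappa)^j}{\theta},\qquad K=\Big\lceil\frac{d/H+4\lambda}{\kappa}\Big\rceil,\qquad \xi=\tau_Kd^{-8}.$$
Throughout, $d$ is sufficiently large in terms of $A$ and $\theta$. Implied constants depend only on $A$ and $\theta$, and those in $O(\theta)$ are absolute. A quantity is *negligible* if it is $O(d^{-k})$ for every fixed $k$, uniformly over MDPs, states and rounds. Direct calculation gives
$$K=(1+O(\theta))m^*,\qquad \gamma^d=\Theta(d^{-1/\theta}),\qquad \tau_K=\Theta(d^{-4}\gamma^d).\tag{1}$$

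It is convenient to rewrite the problem as a discounted one. For a state $s$ of depth $t<d$, let $r(s,a)=\gamma^{d-t}PR(s,a)\in[0,1]$. From now on, $V^*$ and $Q^*$ are the optimal value functions for reward $r$ and discount $\gamma$, with value zero at terminal states. At the root they equal $\gamma^d$ times the original values.

Operations on vectors indexed by actions are componentwise. We write $\mathrm{KL}(\pi)=\sum_a\pi(a)\ln(A\pi(a))$ for the divergence of $\pi$ from the uniform distribution.

### 4.2 Damped Policy Iteration

Let $\mu_0,\mu_1,\dots$ be functions on states that vanish at terminal states. We think of $\mu_j$ as the value gained in round $j$, and we set
$$V_j=\sum_{i\le j}\mu_i,\qquad Q_j=r+\gamma PV_j,\qquad \Delta_0=Q_0,\qquad \Delta_j=Q_j-Q_{j-1}.$$
At each nonterminal state, start from $w_0=0\in\mathbb R^A$ and define
$$\begin{aligned}
\pi_j&=\operatorname{softmax}(w_j),& z_j&=1+Q_j/\tau_j-w_j,\\
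Z_j&=\langle\pi_j,z_j\rangle,& \sigma_j&=\pi_jz_j/Z_j,\\
w_{j+1}&=(1+\nu)(w_j+\ln z_j)-\nu\ln(A\sigma_j+\xi).
\end{aligned}\tag{2}$$
Ordinary soft policy iteration at temperature $\tau_j$ would add $z_j-1$ to $w_j$. We add only $\ln z_j$, which turns $\pi_j$ into $\sigma_j$. The terms involving $\nu$ then lower the temperature while leaving the policy almost unchanged. The *local improvement* is
$$I_{j+1}=\tau_j\Big(\frac{\operatorname{Var}_{\pi_j}(z_j)}{Z_j}-\mathrm{KL}(\sigma_j\|\pi_j)\Big)+\kappa\tau_j\,\mathrm{KL}(\sigma_j).\tag{3}$$
At a given state, $\sigma_{j-1}$ and $I_j$ depend only on the vectors $\Delta_0,\dots,\Delta_{j-1}$ at that state.

**Definition 3.** The sequence $\mu_0,\dots,\mu_k$ is *accurate* if $\mu_0$ is the value function of the uniform policy and, for $1\le j\le k$, every nonterminal state satisfies
$$\big|\mu_j-I_j-\langle\sigma_{j-1},\Delta_j\rangle\big|\le\xi.\tag{4}$$

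Since $\Delta_j=\gamma P\mu_j$, condition (4) says that $\mu_j$ is nearly the value of policy $\sigma_{j-1}$ for the reward $I_j$.

**Proposition 2.** *Let $\mu_0,\dots,\mu_k$ be accurate, with $k\le K$. For each $j\le k$, the quantities in (2) and (3) are well defined, and the following hold at every nonterminal state.*

*(a) We have $\frac12\le z_j\le O(H)$ and $z_j\ge\frac12+\Delta_j/\tau_j$. If $j\ge1$, then $z_j\ge z_{j-1}/2$.*

*(b) We have $0\le I_{j+1}\le O(H\tau_j)$.*

*(c) Each of $|V_j-V^*|$, $|Q_j-Q^*|$ and $|\mu_j|$ is $O(H\tau_j)$.*

*Proof.* Appendix A.1. □

Because $1-\kappa\approx\gamma^{\log_Ad}$, one round shrinks the error bound as much as about $\log_Ad$ Bellman backups would.

### 4.3 Nested Rollouts

We will estimate each $\Delta_i$ by rollouts. The next lemma identifies the scale of error that the update tolerates. Given a state, a round $j$ and a constant $\Lambda$, define for $v=(v_0,\dots,v_{j-1})\in(\mathbb C^A)^j$ the norm
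$$\|v\|=\max_{i<j,\;a}\frac{\Lambda^{j-i}\,|v_i(a)|}{\tau_i\sqrt{z_i(a)}}.\tag{5}$$

**Lemma 3.** *There is an absolute integer constant $\Lambda\ge4$ with the following property. Let $\mu_0,\dots,\mu_{j-1}$ be accurate, with $1\le j\le K$, and fix a nonterminal state. As functions of $\Delta=(\Delta_0,\dots,\Delta_{j-1})$, the quantities $\sigma_{j-1}(a)$ and $I_j$ extend holomorphically to $\{\Delta+v:\|v\|<1\}$. On this set their moduli are at most $2\sigma_{j-1}(a)$ and $O(I_j+\lambda\tau_j)$ respectively, where the bounds are evaluated at $\Delta$.*

*Proof.* Appendix A.2. □

Substituting noisy estimates directly into (2) would create too much bias for (4). We cancel the bias by extrapolating in the sample size, as in the generalized jackknife (Quenouille, 1956; Schucany, Gray, & Owen, 1971). Let
$$\eta=d^{-\theta},\qquad G_j=d^{1+\theta}\tau_j,\qquad n_l=\lceil d^{1+3\theta}\rceil\Lambda^{2l},\qquad p=\lceil(26+2/\theta)/\theta\rceil.$$
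Let $\omega_1,\dots,\omega_p$ solve the Vandermonde system
$$\sum_{n=1}^p\omega_n=1,\qquad \sum_{n=1}^p\omega_nn^{-i}=0\quad(1\le i<p).\tag{6}$$
The integer $p$ and the weights $\omega_n$ depend only on $\theta$.

---

**Algorithm 1** Damped Nested Rollouts

**procedure** Plan$(s_0)$
1. Let $(\hat\Delta_0,\dots,\hat\Delta_K)=$ Batch$(s_0,K+1)$.
2. Return an action maximizing $\sum_i\hat\Delta_i(a)$.

**procedure** Batch$(s,j)$
1. For each $i<j$ and each $a$, let $\hat\Delta_i(a)$ be the mean of $n_{j-i}$ independent calls to Rollout$(s,a,i)$.
2. Return $(\hat\Delta_0,\dots,\hat\Delta_{j-1})$.

**procedure** Rollout$(s,a,j)$
1. If $j=0$, take action $a$ in $s$ and then act uniformly until depth $d$. Return $\gamma^{d-t}$ times the sum of the rewards received, where $t$ is the depth of $s$.
2. Otherwise draw $x\sim P(\cdot|s,a)$, and set $Y=0$ and $k=0$.
3. While $x$ is not terminal:
   - Save $x$ in slot $j$ and let $(\hat\sigma,\hat I)=$ Local$(x,j)$.
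   - Add $\gamma^k\hat I$ to $Y$ and increment $k$.
   - Load slot $j$, draw $a'\sim\hat\sigma$, and replace $x$ with a draw from $P(\cdot|x,a')$.
4. Clip $Y$ to $[-G_j,G_j]$ and return $\gamma$ times the result.

**procedure** Local$(s,j)$
1. Make $p$ independent calls to Batch$(s,j)$.
2. For $n=1,\dots,p$, let $(\sigma^{(n)},I^{(n)})$ be the pair $(\sigma_{j-1},I_j)$ computed by (2) and (3) from the mean of the first $n$ batches.
3. Let $(\hat\sigma,\hat I)=\sum_n\omega_n(\sigma^{(n)},I^{(n)})$.
4. If a logarithm was undefined, or $\hat\sigma$ is not a probability vector, or $|\hat I|>G_j$, return the uniform distribution and $0$. Otherwise return $(\hat\sigma,\hat I)$.

---

We call $j$ the *level* of Rollout$(s,a,j)$. Let $\mu_0$ be the value function of the uniform policy. For $j\ge1$, let $\mu_j(x)$ be the expected clipped value of $Y$ when the loop of a level-$j$ rollout starts at $x$. With these definitions, Rollout$(s,a,j)$ has mean exactly $\Delta_j(s,a)$. We analyze the algorithm relative to its own means, so that errors are not amplified from one level to the next.

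### 4.4 Analysis of the Algorithm

**Proposition 4.** *The sequence $\mu_0,\dots,\mu_K$ defined by Algorithm 1 is accurate. For $1\le j\le K+1$, every nonterminal $s$ and every $t\ge1$, the error $v$ of* Batch$(s,j)$ *satisfies*
$$\Pr(\|v\|>t\eta)\le2A(K+1)\exp(-td^\theta/4).\tag{7}$$

*Proof.* Appendix A.3. □

**Proposition 5.** *In every MDP, Algorithm 1 has expected simple regret at most $1/(2d)$. It uses $K=(1+O(\theta))m^*$ slots and at most $A^{(1+O(\theta))d}$ samples.*

*Proof.* By (7), the root batch has $\|v\|\le\eta$ except with negligible probability. In that case $\sum_i\hat\Delta_i$ differs from $Q_K$ by at most
$$\sum_{i\le K}\Lambda^{-(K+1-i)}\tau_i\sqrt{z_i}=O(\sqrt H\,\tau_K),$$
since $\tau_i\le2^{K-i}\tau_K$. By Proposition 2(c), it differs from $Q^*$ by $O(H\tau_K)$. In the original units the regret is $O(H\tau_K\gamma^{-d})=O(d^{-3})$, by (1). The regret never exceeds $d$, so its expectation is at most $1/(2d)$.

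A rollout calls only rollouts of lower levels, so slots $1,\dots,K$ suffice.

Let $C=pA\lceil d^{1+3\theta}\rceil\Lambda^2$. One call to Local$(s,j)$ directly launches at most $C^{j-j'}$ rollouts of level $j'$. Fix $i$. For $j\ge i$, consider a level-$j$ rollout with $h$ steps to go. Let $T(j,h)$ count the samples drawn by it and by all its descendants of level at least $i$. Then $T(j,0)=0$ and
$$T(j,h)\le1+\sum_{j'=i}^{j}C^{j-j'}T(j',h-1).$$
Induction on $h$ gives $T(j,h)\le C^{j-i}\binom{h+j-i}{j-i+1}$. Summing over the rollouts launched at the root, the number of samples drawn at levels $i$ and above is at most
$$(K+1)\binom{d+K}{K+1}C^{K+1-i}=e^{o(d)}C^{K+1-i},\tag{8}$$
because $K=o(d)$. Take $i=0$, and use (1) with $\ln C=(1+3\theta+o(1))\ln d$. □

### 4.5 Regenerating Discarded States

With fewer than $K$ slots, we give the slots to the lowest levels, which run most often. The higher levels recover their states by sampling.

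**Proposition 6.** *For every $m\ge1$, we have $N_{1/d}(d,B,m)\le A^{(1+O(\theta))d}(1+B/m!)$.*

*Proof.* By Proposition 5 we may assume $m<K$. Run Algorithm 1, but do not save the states of rollouts of level above $m$. Record instead the actions and state identities along the path $s_0a_0s_1\dots s_t$ by which such a state was generated.

Whenever a Step must be taken from one of these states, no rollout of level at most $m$ is holding a state, so slot 1 is free. Reset to the root. For $i=0,\dots,t-1$, save $s_i$ in slot 1 and sample action $a_i$ from it until $s_{i+1}$ appears. This restores $s_t$ and does not change the distribution of the algorithm's output.

Given the path, the expected cost is $\sum_i1/P(s_{i+1}|s_i,a_i)$. The pattern of recursive calls is fixed in advance, and each $s_{i+1}$ was drawn from $P(\cdot|s_i,a_i)$. Each term therefore has expectation at most $B$, and each regeneration costs at most $dB$ samples in expectation.

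Each state generated at a level above $m$ is regenerated at most $1+pAKn_K=e^{o(d)}$ times. By (8), the total number of regenerations is at most $e^{o(d)}C^{K-m}$. Since $C^m\ge d^m\ge m!$, the expected number of samples is at most
$$\bar T=A^{(1+O(\theta))d}(1+B/m!).$$
Stop after $2d^2\bar T$ samples and return any action. By Markov's inequality this happens with probability at most $1/(2d^2)$, so it adds at most $1/(2d)$ to the expected regret. □

## 5. Lower Bounds

We construct problems in which a planner learns nothing useful unless it either holds many states at once or returns to a state that it has discarded. A return by chance could occur after only about $\sqrt B$ samples, through a birthday collision. We prevent useful returns of this kind by placing two random transitions in a row.

### 5.1 The Hard Problems

Let
$$k=m+1,\qquad \ell=\lceil\log_A(16k)\rceil,\qquad d_0=d-1-k(\ell+2),$$
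and suppose that $d_0\ge1$. The transitions form a fixed tree, which the planner may know. Only the leaf rewards are hidden, and all other rewards are zero.

A *puzzle of rank $0$* is a leaf. A *puzzle of rank $j\ge1$* is a subtree with root $y$ and the following structure.

1. From $y$, any action leads uniformly to one of $B$ states, called its *locks*.
2. From a lock, the next $\ell$ actions have deterministic effects and spell a word in $\mathcal A^\ell$.
3. After each word, any action leads uniformly to one of $B$ roots of puzzles of rank $j-1$. These are *subpuzzles* of the lock.

Each puzzle has a hidden label, good or bad. A leaf pays $1$ if it is good and $0$ otherwise. Labels are drawn from the top down, independently for different locks.

- In a good puzzle, each lock has a uniformly random key word. The subpuzzles reached by the key are good, and all the others are bad.
- In a bad puzzle, each subpuzzle is independently good with probability $A^{-\ell}$.

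In both cases, any single subpuzzle is good with probability $A^{-\ell}$.

The MDP begins with a deterministic tree of depth $d_0$, whose $n=A^{d_0}$ endpoints we call *gates*. Each gate leads uniformly to one of $B$ puzzles of rank $k$. Under the distribution $\mathbb P_0$, all these puzzles are bad. Under $\mathbb P_g$, those below gate $g$ are good and the rest are bad.

### 5.2 Analysis of the Hard Problems

**Definition 4.** Let $\mathcal L$ be a set of leaves. A leaf is *exposed* if it belongs to $\mathcal L$. A puzzle of positive rank is *exposed* if one of its locks has at least two exposed subpuzzles.

**Lemma 7.** *Fix $\mathcal L$. If a puzzle is not exposed, then the joint distribution of the rewards of its leaves in $\mathcal L$ does not depend on its label.*

*Proof.* We use induction on the rank. An unexposed leaf contributes no rewards. At a positive rank, different locks are independent given the puzzle's label, so it suffices to consider one lock. Given their labels, its subpuzzles are independent. By induction, the labels of the unexposed subpuzzles do not affect the distribution. At most one subpuzzle is exposed, and it is good with probability $A^{-\ell}$ in either case. □

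For a run of a planner, let $\mathcal L$ be the set of leaves visited. Let $E_g$ be the event that some rank-$k$ puzzle below gate $g$ is exposed. Let $T_g$ be the number of Steps taken from $g$ or its descendants.

**Lemma 8.** *Let $L=\lceil\log_2B\rceil$ and $q=\lfloor B/(32L)\rfloor$. Every $m$-slot planner satisfies*
$$\mathbb P_0(E_g\text{ and }T_g\le q)\le\frac1{32}+\frac1B.$$

*Proof.* Regard the current state and the slots as $m+1$ tokens on the tree. A puzzle of rank $j$ is *crowded* at a given time if it contains at least $j+1$ tokens. We permanently *mark* a lock of a puzzle $y$ when one of its subpuzzles is crowded and contains all the tokens that lie in $y$. A *return* is a Step that lands on a marked lock.

We claim that if there is no return below $g$, then every exposed puzzle below $g$ is crowded at some time. This is immediate at rank $0$. Let $y$ be exposed and have rank $j\ge1$. One of its locks has two exposed subpuzzles $y_1$ and $y_2$. By induction they are crowded at times $t_1\le t_2$.

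If at time $t_1$ some token lies in $y$ but outside $y_1$, then $y$ is crowded. Otherwise the lock is marked at time $t_1$, and no token lies in $y_2$ or on the path from $y$ to $y_2$. Tokens move only by copying, resetting or stepping down. To enter $y_2$ by time $t_2$, some Step must therefore land on the marked lock, which is a return. This proves the claim.

A puzzle of rank $k$ is never crowded, because that would take $m+2$ tokens. Hence $E_g$ implies a return below $g$.

Next, the number of marked locks of $y$ is at most the number of Steps that have landed on the root of $y$. Indeed, when a lock is marked, no token remains at that root or under another of its locks. Marking a different lock requires entering $y$ again.

Consider the first $q$ Steps counted by $T_g$. Given the past, each lands on any specified puzzle root with probability at most $1/B$. The probability that some puzzle root is reached more than $L$ times is thus at most
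$$q\binom qLB^{-L}\le q(q/B)^L\le1/B.$$
Until that happens, every puzzle below $g$ has at most $L$ marked locks, so each Step is a return with conditional probability at most $L/B$. The probability of a return among these $q$ Steps is therefore at most $1/B+qL/B$. □

**Proposition 9.** *Let $\varepsilon\le1/4$.*

*(a) For all $B$ and $m$, we have $N_\varepsilon(d,B,m)\ge A^d/4$.*

*(b) Fix $\delta\in(0,1)$. Uniformly over $m\le(1-\delta)m^*$ and $B\ge d^3$, we have*
$$N_\varepsilon(d,B,m)\ge A^{d-o(d)}\frac{B}{m!\,\ln B}.$$

*Proof.* Part (a) is the argument of Kearns et al. (2002). In a deterministic tree, give reward $1$ to one uniformly random leaf. Until it visits that leaf, the planner behaves as if all rewards were zero. With $T$ samples, it chooses the wrong root action with probability at least $1-1/A-T/A^d$. This exceeds $1/4$ if $T<A^d/4$.

For (b), note that
$$k(\ell+2)=\log_A(m!)+o(d)\le(1-\delta)d+o(d).$$
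Thus $d_0\ge1$ and $n=A^{d-o(d)}/m!$. It suffices to show that a planner with at most $nq/32$ samples has regret above $1/4$ on some instance.

Choose $g$ uniformly. Since $\sum_gT_g\le nq/32$, Lemma 8 shows that the average of $\mathbb P_0(E_g)$ is at most $1/16+1/B$.

The probability of a transcript is the probability of its observed rewards multiplied by factors for the planner's choices and the known transitions. By Lemma 7, every transcript outside $E_g$ has the same probability under $\mathbb P_g$ and $\mathbb P_0$. Under $\mathbb P_0$ the output is independent of $g$. Consequently, under $\mathbb P_g$ the output leads away from $g$ with average probability at least $1/2-1/16-1/B$.

It remains to bound the loss from this mistake. Every good puzzle has value $1$. For a given lock and word in a bad puzzle, Chernoff's inequality shows that the fraction of good successors exceeds $2A^{-\ell}$ with probability at most
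$$\exp(-BA^{-\ell}/3)\le\exp\big(-B/(48Ad)\big).$$
There are at most $B^{d+1}$ states, and $B\ge d^3$. So with probability $1-o(1)$, no such fraction exceeds $2A^{-\ell}$. In that case, induction shows that a bad puzzle of rank $j$ has value at most $2jA^{-\ell}\le1/8$.

The average regret is therefore at least $\frac78\big(\frac7{16}-o(1)\big)>\frac14$. □

## 6. Related Work

Kearns et al. (2002) introduced planning with sample complexity independent of the state space, together with the lower bound used in Proposition 9(a). Grill, Valko, and Munos (2016) gave problem-dependent improvements. Multilevel Monte Carlo (Giles, 2008) has been applied to nested expectations of fixed depth by Syed and Wang (2023), and to discounted Bellman equations by Beck, Jentzen, Kleinberg, and Kruse (2025). Belomestny (2026, Appendix A.3) gives a multilevel search whose cost at depth $d$ is $A^{O(d)}$, with a base larger than $A$. We borrow from this literature the idea of estimating a telescoping sum with more samples for the cheaper terms. These results do not constrain the number of stored states.

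Our question comes from the discussion of simulators, memory and regeneration by Hostetler et al. (2017, Sections 2.3.3, 5.4 and 9.8). Regeneration is standard in deterministic search (Korf, 1993). Phan, Gabor, Müller, Roch, and Linnhoff-Popien (2019) study memory-bounded open-loop planning experimentally. We know of no published matching bounds that relate samples, stored states and stochastic branching.

Nested rollouts were used by Yan, Diaconis, Rusmevichientong, and Van Roy (2004) and by Cazenave (2009). Our update combines the multiplicative reweighting of Dayan and Hinton (1997) with entropy-regularized policy iteration (Geist, Scherrer, & Pietquin, 2019) at a decreasing temperature (Smirnova & Dohmatob, 2019). The usual guarantee for policy iteration is a contraction by $\gamma$ per round. Johnson, Pike-Burke, and Rebeschini (2023) show that this rate is worst-case optimal for unregularized policy mirror descent, a family that does not contain the update (2). Extrapolation was used to reduce the bias of nested simulation by Lemaire and Pagès (2017).

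The token argument in Lemma 8 extends the classical pebbling bound for binary trees (Paterson & Hewitt, 1970) to allow random revisits. Lemma 7 rests on the fact that copying a state permits tests that single trajectories cannot perform. This distinction appears in probabilistic testing (Larsen & Skou, 1991) and in the comparison of trajectory equivalence with bisimulation (Castro, Panangaden, & Precup, 2009).

## 7. Summary and Future Work

For a fixed number of actions, we determined the exponential order of the sample complexity of depth-$d$ planning as a function of the branching factor and the number of stored states, away from the threshold $m^*$. Below the threshold, branching adds about $BA^d/m!$ samples, so regenerating discarded states is optimal on this scale. Above it, the dependence on $B$ disappears.

We have not resolved the window $m=(1+o(1))m^*$, the factor $\ln B$, or the subexponential factors. The constants in Algorithm 1 are large, and we make no claim about its practical performance. A natural next step is to use a state abstraction to decide which states to keep and which regenerated states are close enough to the originals. This could improve on the worst-case tradeoff in structured problems.

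## Appendix A. Proofs

### A.1 Proof of Proposition 2

At a nonterminal state, define
$$u_j=\tau_jw_j,\qquad b_j=\tau_j\ln\Big(\frac1A\sum_ae^{w_j(a)}\Big),\qquad W_j=b_j+\tau_j(Z_j-1).$$
Then $u_j=b_j+\tau_j\ln(A\pi_j)$, and hence
$$W_j=\langle\pi_j,Q_j\rangle-\tau_j\mathrm{KL}(\pi_j).\tag{9}$$
At terminal states, set $b_j=W_j=0$ and $Z_j=1$. Let $\zeta=\nu\ln(1/\xi)+d^{-7}=O(\lambda^2/H)$ and $e_0=d^5\xi=\tau_Kd^{-3}$. We prove three invariants by induction:

1. $z_j\ge1-\zeta$.
2. $|V_j-W_j|\le jd^4\xi$, which is at most $e_0$.
3. $r+\gamma Pb_j-u_j\le\theta\tau_j$.

**Consequences of the invariants.** Since $u_j\le b_j+\tau_j\ln A$, invariant 3 and backward induction on depth give
$$V^*\le b_j+(\theta+\ln A)H\tau_j.$$
Invariants 1 and 2 give $V_j\ge b_j-\tau_j$. By (9) we also have $V_j\le\max_aQ_j+e_0$, so $V_j\le V^*+He_0$. Thus $|V_j-V^*|$ and $|Q_j-Q^*|$ are $O(H\tau_j)$. The bound on $\mu_j$ follows from $\mu_j=V_j-V_{j-1}$ and $0\le\mu_0\le H$. This proves (c). Invariant 3 also gives
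$$z_j\le1+\theta+\gamma P(V_j-b_j)/\tau_j=O(H).$$

For (b), put $y=z_j/Z_j$. Taylor's theorem and $\min(z_j,Z_j)\ge\frac12$ give
$$y\ln y-y+1\le\frac{(y-1)^2}{2\min(1,y)}\le Z_j(y-1)^2.$$
Averaging under $\pi_j$ yields
$$0\le\mathrm{KL}(\sigma_j\|\pi_j)\le\operatorname{Var}_{\pi_j}(z_j)/Z_j\le\max_az_j(a),$$
which proves (b). None of the implied constants depends on $j$.

**Base case.** We have $u_0=b_0=0$, $z_0=1+\Delta_0/\tau_0\ge1$, $W_0=V_0$ and $r\le1=\theta\tau_0$.

**Inductive step, invariant 1.** Assume the invariants through round $j$. Condition (4), part (b) and backward induction on depth give
$$-H\xi\le\mu_{j+1}\le O(H^2\tau_0)\le d^2.$$
In particular, $\Delta_{j+1}/\tau_{j+1}\ge-d^{-7}$ and $|Q_{j+1}|\le d^3$. Since $\tau_j=(1+\nu)\tau_{j+1}$, equation (2) gives
$$z_{j+1}=1+(1+\nu)(z_j-1-\ln z_j)+\nu\ln(A\sigma_j+\xi)+\frac{\Delta_{j+1}}{\tau_{j+1}}.\tag{10}$$
Therefore $z_{j+1}\ge z_j-\ln z_j-\zeta$. For $z>0$ we have $z-\ln z\ge\max\{1,(1-1/e)z\}$. This proves invariant 1 and the bound $z_{j+1}\ge z_j/2$. Equation (10) also gives $z_{j+1}\ge\frac12+\Delta_{j+1}/\tau_{j+1}$. These are the remaining claims in (a).

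**Inductive step, invariant 2.** Let $\varphi=\big(A\sigma_j/(A\sigma_j+\xi)\big)^\nu\le1$. Equation (2) can be rewritten as
$$w_{j+1}=\frac{b_j+\tau_j\ln Z_j}{\tau_{j+1}}+\ln(A\sigma_j\varphi).$$
Thus $\pi_{j+1}$ is proportional to $\sigma_j\varphi$. Since $1-\varphi\le\nu\xi/(A\sigma_j)$, we obtain
$$b_{j+1}\le b_j+\tau_j\ln Z_j,\qquad \|\pi_{j+1}-\sigma_j\|_1\le2\nu\xi\le\xi.\tag{11}$$
Substituting $Q_j=b_j+\tau_j\ln(A\pi_j)+\tau_j(z_j-1)$ and using (3) gives the identity
$$\langle\sigma_j,Q_{j+1}\rangle-\tau_{j+1}\mathrm{KL}(\sigma_j)=W_j+I_{j+1}+\langle\sigma_j,\Delta_{j+1}\rangle.$$
By (9) and (11), the left side differs from $W_{j+1}$ by at most $d^3\xi+O(\xi\ln(1/\xi))$. Here we used the modulus of continuity of $x\ln x$. By (4), the right side differs from $W_j+\mu_{j+1}$ by at most $\xi$. The total is at most $d^4\xi$, which proves invariant 2.

**Inductive step, invariant 3.** Fix $(s,a)$. Write $\tau=\tau_j$, $z=z_j(s,a)$ and $D=(r+\gamma Pb_j-u_j)/\tau\le\theta$. Invariant 2 gives
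$$z=1+D+\gamma P(V_j-b_j)/\tau\ \ge\ 1+D+\gamma(PZ_j-1)-e_0/\tau.$$
Set $z'=z+\theta-D+e_0/\tau\ge z$. Then $z'\ge\gamma PZ_j+(1-\gamma)(1+\theta H)$. Concavity of the logarithm gives
$$\ln z'\ge\gamma P\ln Z_j+\frac{\ln(1+\theta H)}{H}.\tag{12}$$
The last term is the source of the logarithmic gain in lookahead.

Since $z'\ge z\ge1-\zeta$, we have $\ln z'-\ln z\le z'-z+\zeta^2$. Equation (2) gives $u_{j+1}\ge u_j+\tau\ln z-\kappa\tau\ln(A+\xi)$. Combining these facts with (11) and (12),
$$\begin{aligned}
\frac{r+\gamma Pb_{j+1}-u_{j+1}}{\tau}
&\le D+\gamma P\ln Z_j-\ln z+\kappa\ln(A+\xi)\\
&\le\theta-\frac{\ln(1+\theta H)}H+\kappa\ln A+o(1/H).
\end{aligned}$$
Now $\ln(1+\theta H)=(1-o(1))\lambda$, whereas $\kappa(\theta+\ln A)=(1-\theta)\lambda/H$. The last expression is therefore at most $\theta(1-\kappa)$, which is invariant 3 for round $j+1$. □

### A.2 Proof of Lemma 3

Use tildes for quantities computed from $\Delta+v$, and let
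$$E_i=\max_a\max\Big\{|\tilde w_i(a)-w_i(a)|,\ \frac{|\tilde z_i(a)-z_i(a)|}{\sqrt{z_i(a)}}\Big\}.$$
Then $E_0\le\Lambda^{-j}$.

Suppose that $E_i\le c_0$, where $c_0$ is a small absolute constant. Because $z_i\ge\frac12$, each coordinate of $z_i$ and of $e^{w_i}$ changes by a complex factor $1+O(E_i)$. Positive linear combinations, products and quotients preserve this property. Hence $\pi_i$, $Z_i$, $\sigma_i$ and $A\sigma_i+\xi$ also change by such factors, with absolute implied constants. Their principal logarithms are holomorphic and change by $O(E_i)$.

For $i+1<j$, equations (2) and (10), together with $z_i\le2z_{i+1}$ and $1\le2z_{i+1}$, now give
$$E_{i+1}\le C_0E_i+\Lambda^{-(j-i-1)}$$
for an absolute constant $C_0$. Choose $\Lambda\ge\max\{4,2C_0,2/c_0\}$. Induction gives $E_i\le2\Lambda^{-(j-i)}\le c_0$ for all $i<j$. This proves holomorphy and the bound on $\tilde\sigma_{j-1}$.

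To bound $\tilde I_j$, drop the index $j-1$ and write
$$J=\frac{\operatorname{Var}_\pi(z)}Z=\frac1{2Z}\sum_{a,a'}\pi(a)\pi(a')\big(z(a)-z(a')\big)^2.$$
We have $|\tilde\pi|\le2\pi$, $|\tilde Z|\ge Z/2$, and
$$|\tilde z(a)-\tilde z(a')|^2\le3\big[(z(a)-z(a'))^2+z(a)+z(a')\big].$$
Hence $|\tilde J|\le24(J+1)$. Since $\frac12\le z\le O(H)$, both divergence terms in (3) are $O(\lambda)$, before and after the perturbation. Therefore $\tau_{j-1}J\le I_j+O(\lambda\tau_j)$, and $|\tilde I_j|=O(I_j+\lambda\tau_j)$. □

### A.3 Proof of Proposition 4

Let $X_j(s,a)$ be the output of Rollout$(s,a,j)$. It has mean $\Delta_j(s,a)$, and $|X_j|\le G_j$. We prove by induction on $j$ that $\mu_0,\dots,\mu_j$ is accurate and that
$$\mathbb E X_j(s,a)^2\le d\,\tau_j^2\,z_j(s,a).\tag{13}$$

**Base case.** Since $0\le X_0\le H$ and $\tau_0\ge1$, we have $\mathbb EX_0^2\le HQ_0\le d\tau_0^2z_0$.

**Inductive step.** Assume the claim for all levels below $j$. We treat the three procedures in turn.

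*Batch.* Apply Bernstein's inequality to the mean of $n=n_{j-i}$ copies of $X_i(s,a)$, at the deviation $x=t\eta\Lambda^{-(j-i)}\tau_i\sqrt{z_i(a)}$. By (13), the probability of a larger deviation is at most
$$2\exp\Big(-\min\Big\{\frac{nx^2}{4d\tau_i^2z_i(a)},\ \frac{3nx}{8G_i}\Big\}\Big)\le2\exp(-td^\theta/4).$$
A union bound over $i$ and $a$ gives (7). This part of the argument also applies to $j=K+1$.

*Local.* Let $f$ be either $\sigma_{j-1}(a)$ or $I_j$, viewed as a function of $\Delta$. Let $M\le d$ be its bound from Lemma 3. Expand $f(\Delta+v)=\sum_kf_k(v)$, where $f_k$ is homogeneous of degree $k$. Cauchy's estimate on complex lines gives $|f_k(v)|\le M\|v\|^k$. Put $F=\sum_{k\le p}f_k$.

Let $v^{(n)}$ be the mean of the first $n$ batch errors. These errors are independent, identically distributed and centered. For $1\le k\le p$, expand $f_k(v^{(n)})$ multilinearly. Any term in which some batch appears exactly once has mean zero.

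Group the remaining terms according to which of the $k$ arguments use the same batch. A pattern with $h\le k/2$ distinct batches contributes a constant times $n(n-1)\cdots(n-h+1)/n^k$. This is a linear combination of $n^{-1},\dots,n^{-(p-1)}$. By (6),
$$\mathbb E\sum_n\omega_nF(v^{(n)})=f(\Delta).\tag{14}$$

Let $\mathcal E$ be the event that all $p$ batch errors have norm at most $\eta$. On $\mathcal E$, the estimate $\hat f=\sum_n\omega_nf(\Delta+v^{(n)})$ satisfies
$$|\hat f-f(\Delta)|=O(M\eta),\qquad \Big|\hat f-\sum_n\omega_nF(v^{(n)})\Big|=O(M\eta^{p+1}).$$
The first bound shows that $\hat\sigma$ is positive, and its coordinates sum to one by (6). It also shows that
$$|\hat I-I_j|\le\tau_j+I_j\quad\text{on }\mathcal E.\tag{15}$$
By Proposition 2(b), $|\hat I|\le G_j$ on $\mathcal E$, so the default output is not used there.

By (7), the complement of $\mathcal E$ has negligible probability. Integrating (7) shows that its contribution to (14) is also negligible. The actual outputs are always bounded by $\max\{1,G_j\}$. Finally, $d\eta^p=o(\xi^2)$ by (1) and the choice of $p$. We conclude that
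$$\|\mathbb E\hat\sigma-\sigma_{j-1}\|_1+|\mathbb E\hat I-I_j|\le\xi^2.\tag{16}$$

*Rollout.* The states $x_0,x_1,\dots$ visited by the loop form a Markov chain under the policy $\mathbb E\hat\sigma$. Let
$$Y=\sum_t\gamma^t\hat I(x_t),\qquad S=\sum_t\gamma^tI_j(x_t),\qquad \bar\mu(x)=\mathbb E_xY,$$
where $Y$ is not clipped and the sums run over nonterminal states. Then
$$\bar\mu=\mathbb E\hat I+\gamma\langle\mathbb E\hat\sigma,P\bar\mu\rangle,\qquad |\bar\mu|\le HG_j\le d^3.$$
By (16), the sequence $\mu_0,\dots,\mu_{j-1},\bar\mu$ satisfies (4) at level $j$ with error at most $\xi/2$. Applying Proposition 2(c) to this sequence gives $|\bar\mu|=O(H\tau_j)$. Also $|\mathbb E_xS-\bar\mu(x)|\le H\xi^2$, so
$$U:=\max_x\mathbb E_xS=O(H\tau_j).$$

The summands of $S$ are nonnegative, so for each integer $k\ge1$,
$$S^k\le k\sum_t\gamma^tI_j(x_t)\Big(\sum_{t'\ge t}\gamma^{t'}I_j(x_{t'})\Big)^{k-1}.$$
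The Markov property and induction on $k$ give the standard Kac moment bound
$$\mathbb E_xS^k\le k!\,U^{k-1}\,\mathbb E_xS.\tag{17}$$

By (15), $|Y|\le H\tau_j+2S$ except with negligible probability. Both $H\tau_j$ and $U$ are $O(d^{-\theta}G_j)$. Markov's inequality with arbitrarily large fixed $k$ in (17) therefore shows that $\Pr(|Y|>G_j)$ is negligible. Since $|Y|\le d^3$, the difference $\mu_j-\bar\mu$ is negligible too. As $\xi$ is of the order of a fixed power of $d$, the function $\mu_j$ satisfies (4). Thus $\mu_0,\dots,\mu_j$ is accurate.

It remains to prove (13). The variables $e_t=\hat I(x_t)-\mathbb E[\hat I(x_t)\mid x_t]$ are martingale differences. By (16), $Y$ differs from $S+\sum_t\gamma^te_t$ by at most $H\xi^2$. Orthogonality, (15) and $I_j=O(H\tau_j)$ give
$$\mathbb E_x\Big(\sum_t\gamma^te_t\Big)^2\le\mathbb E_x\sum_t\gamma^t\big(\tau_j+I_j(x_t)\big)^2+\tau_j^2=O\big(H\tau_j(\tau_j+\mathbb E_xS)\big).$$
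The extra $\tau_j^2$ covers the negligible failure events. Combining this with (17) for $k=2$ and with $\mathbb E_xS\le\mu_j(x)+\tau_j$, we obtain
$$\mathbb E_xY^2=O\big(H\tau_j(2\tau_j+\mu_j(x))\big).$$

Clipping does not increase $Y^2$. Averaging over $x\sim P(\cdot|s,a)$ and using Proposition 2(a),
$$\mathbb EX_j(s,a)^2=O\big(H\tau_j(2\tau_j+\Delta_j(s,a))\big)=O\big(H\tau_j^2z_j(s,a)\big).$$
The implied constant does not depend on $j$, and $H=o(d)$. This proves (13) and completes the induction. □
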